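# How many covariates does robust estimation need? A sharp threshold for partially linear models with symmetric heteroscedastic errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when a robust estimator can beat least squares in total squared error in a partially linear model with $p=o(n)$ linear covariates $x$ and $d$ nonparametric covariates $z$. We assume that $E(Y|z)$ has Hölder smoothness $s$, that $E(x|z)$ has smoothness above $d/2$ uniformly over directions, and that the design is nondegenerate with bounded fourth moments. The errors are conditionally symmetric, with density within a factor $1\pm\eta$ of a given regular density having finite variance $\sigma_0^2$ and Fisher information $I_0$. For $s<d/2$ put
$$p_n^*=\max\{n^{(d-2s)/(2d)},\ n^{(d-4s)/(d-2s)}\}.$$
As $n\to\infty$ and then $\eta\to0$, the normalized minimax risk tends to $\sigma_0^2$ if $p/p_n^*\to0$, and to $1/I_0$ if $p/p_n^*$ stays away from zero. Robust efficiency thus requires a *large* number of covariates. Above the threshold it is attained by learning the few directions in which a robust score is biased and using least squares in those directions only. Below the threshold, the rate $(p/n)^{1/2}$ is itself unattainable if the variance is infinite, or if symmetry is replaced by a median or Huber restriction.

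**Keywords** partially linear models, robust estimation, diverging dimension, minimax risk, semiparametric efficiency

**MSC(2020)** 62F35, 62G20, 62C20

## 1 Introduction

Suppose that a response $Y$ depends on covariates $x\in\mathbb R^p$ and $z\in[0,1]^d$ through
$$Y=\beta^\top x+\nu(z)+\varepsilon, \tag{1.1}$$
and that $n$ independent observations are available. The dimension $p$ may grow with $n$, while $d$ is fixed. With $m(z)=E(x|z)$, $\tilde x=x-m(z)$ and $\mu=\nu+\beta^\top m$, the model reads
$$Y=\beta^\top\tilde x+\mu(z)+\varepsilon. \tag{1.2}$$

Least squares estimation from partial residuals goes back to [19, 21]; see [6] for series estimators and [23] for diverging $p$. When the errors are independent of the covariates, a nonlinear score can lower the variance factor from the error variance to the inverse Fisher information [5, 20]. Zhu, Li and Cui [25] combined partial residuals with a general convex loss. For $p=o(n^{1/2})$ they gave the rate $(p/n)^{1/2}$ and the usual relative efficiency of an $M$-estimator. Their errors have a common distribution and their bandwidth conditions force $d\le3$. They name large $d$ as an obstacle. Recent robust procedures for general learners [4] require nuisance estimates that converge faster than $n^{-1/4}$.

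Rough nuisance functions can make information bounds unattainable [16, 17]. The resulting minimax rates have been studied for scalar functionals [1, 18, 22], and also with black-box nuisance estimates [8, 11]. The closest work in spirit is [24], which optimizes the variance among influence functions that need only a few well-estimated conditional means. These works concern a target of fixed dimension, and the literature on diverging $p$ seeks upper limits on $p$.

We show that there is also a sharp *lower* limit. Write $\Sigma=\operatorname{cov}(\tilde x)$ and define the normalized risk
$$\mathcal R(\hat\beta)=nE\|\hat\beta-\beta\|^2/\operatorname{tr}\Sigma^{-1}.$$
Let $\mu$ have Hölder smoothness $s$, put $\alpha=s/d$, and set
$$p_n^*=\begin{cases}n^{(1-4\alpha)/(1-2\alpha)},&\alpha\le(\sqrt2-1)/2,\\ n^{1/2-\alpha},&\alpha>(\sqrt2-1)/2.\end{cases} \tag{1.3}$$
For $\alpha<1/2$ this is the larger of the two expressions.

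Our assumptions are Conditions (C1)–(C5) in Appendix A. They require a regular design, a function $m$ smoother than $d/2$, and symmetric conditional error densities within a factor $1\pm\eta$ of a reference density $f_0$. Let $f_0$ have finite variance $\sigma_0^2$ and Fisher information $I_0$, and let $p=o(n)$. We prove that
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{\hat\beta}\sup\mathcal R(\hat\beta)=\begin{cases}\sigma_0^2,&p/p_n^*\to0,\\ 1/I_0,&\liminf p/p_n^*>0.\end{cases} \tag{1.4}$$

Below the threshold, an arbitrarily small amount of heteroscedasticity removes the whole advantage of robust estimation. This is a Gauss–Markov statement that, unlike [9], imposes no unbiasedness. Above the threshold the whole advantage returns. For $s<d/2$ it returns only for the coefficients taken together, since no prespecified contrast can uniformly beat the least squares variance.

Section 2 constructs the estimator. Section 3 gives the lower bounds and the minimax theorem. Examples and limitations are in Sections 4 and 5, and the Appendix contains the conditions and proofs.

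## 2 A protected robust estimation procedure

Let $\psi$ be odd and bounded, with two bounded continuous derivatives. Scale it so that $\int\psi'f_0=1$, and put $V(\psi)=\int\psi^2f_0$.

The tuning constants are $\gamma\in(0,1/20)$, $T\ge1$ and $A\ge1$. Split the data into ten auxiliary subsamples of size $n_0=\lfloor\gamma n\rfloor$ and a main sample of size $N=n-10n_0$. Each subsample is used once. Estimating different nuisance functions on separate subsamples, with undersmoothing, follows [14, 15].

### 2.1 Robust partial residuals

Let $r$ and $\kappa$ be as in Condition (C2). A *piecewise polynomial of side $h$* has degree at most $k=\lceil\max(r,s)\rceil$ on each dyadic cube of side $h$. For such a cube $Q$, let $\phi_Q$ be the vector of rescaled Legendre polynomials, orthonormal for the uniform distribution on $Q$.

Given a subsample, call $Q$ *regular* if it contains at most $2Bn_0h^d$ points and
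$$\sum_{z_i\in Q}\phi_Q(z_i)\phi_Q(z_i)^\top\succeq n_0h^dI/(2B).$$
Let $w_h$ be the indicator of the union of the regular cubes. For responses $W_i$, let $\mathcal S_hW$ be the least squares polynomial fit on each regular cube, and zero elsewhere.

We use two dyadic sides. The first is $h_1\asymp n^{-\kappa_1}$, where $(\kappa+1/2)/r<\kappa_1<1/d$. The second is $h=2^{-j_0}$, where $T\le n_0h^d<2^dT$.

**Step 1** (four subsamples). On one subsample, let $\mathbf X$ and $\mathbf Y$ be the data arrays. Let $\mathbf M$ project onto the orthogonal complement of the piecewise polynomials of side $h_1$ evaluated at the $z_i$. Put $\hat\Sigma=\mathbf X^\top\mathbf M\mathbf X/n_0$. Set $\hat\Omega=\hat\Sigma^{-1}$ if $\hat\Sigma\succeq c_0I$, and $\hat\Omega=0$ otherwise, with $c_0$ from Lemma 2. Let $\check\beta$ be the projection of $\hat\Omega\mathbf X^\top\mathbf M\mathbf Y/n_0$ onto the ball of radius $B$.

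Compute $\check\beta$ on three subsamples and let $\tilde\beta$ be a member of the closest pair. From the fourth subsample keep only $\hat\Omega$.

**Step 2** (one subsample). Put $w=w_h$ and $\hat\nu=\mathcal S_h(Y-\tilde\beta^\top x)$. The residual of any further observation is $\hat\varepsilon=Y-\tilde\beta^\top x-\hat\nu(z)$.

Given two further subsamples $\mathcal D$ and $\mathcal D'$, compute $\hat m=\mathcal S_{h_1}x$ on $\mathcal D'$. For a function $\phi$ of one observation, define
$$\mathbb A[\phi]=|\mathcal D|^{-1}\sum_{i\in\mathcal D}\{x_i-\hat m(z_i)\}\phi_i .$$
The robust score is $\mathbb A[w\psi(\hat\varepsilon)]$, and the least squares score is $\mathbb A[w\hat\varepsilon]$.

### 2.2 Protecting the biased directions

Lemma 3 shows that the robust score has leading bias $\int u\zeta$. Here $\zeta$ is the approximation error of the fit in Step 2, and $u(z)$ is proportional to $E\{\tilde x\psi'(\hat\varepsilon)|z\}$. The least squares score has no such term.

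The norm of $u$ is bounded whatever $p$ is. This alone controls the bias when $p\gtrsim n^{1-2\alpha}$. To reach $p_n^*$ we estimate a second-moment matrix of $u$. That matrix has bounded trace, so it has few large eigenvalues. A related use of leading spectral directions appears in deconfounding [3].

**Step 3** (four subsamples). Let $J$ be the largest integer with $2^{-2sJ}>Ap/n$. If $J<j_0$, put $\mathbf P=0$.

Otherwise, let $\Pi_j$ be the projection of $L^2([0,1]^d)$ onto the piecewise polynomials of side $2^{-j}$. Take an orthonormal basis $(\phi_l)$ made of bases for the range of $\Pi_{j_0}$ (level $j_0$) and the ranges of $\Pi_j-\Pi_{j-1}$ (level $j$, for $j_0<j\le J$). Let $\Lambda$ be the diagonal matrix that gives each function of level $j$ the weight
$$\lambda_j=2^{-2js+\iota\min(j-j_0,\,J-j)}. \tag{2.1}$$
Here $\iota\in(0,2s]$ is fixed. We require $2\iota<d-4s$ if $\alpha<1/4$, and $\iota/s<1/2-\alpha$ if $1/4\le\alpha<1/2$.

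From two disjoint pairs of subsamples, form matrices $\hat{\mathbf U}_1$ and $\hat{\mathbf U}_2$ with columns $\mathbb A[w\psi'(\hat\varepsilon)\phi_l(z)]$. Let $\mathbf P$ project onto the $q=\lfloor\gamma p\rfloor$ leading left singular vectors of
$$\hat{\mathbf C}=\hat{\mathbf U}_1\Lambda\hat{\mathbf U}_2^\top .$$

**Step 4** (the last subsample as $\mathcal D'$, the main sample as $\mathcal D$). Put
$$\hat\beta=\tilde\beta+\hat\Omega\big\{(I-\mathbf P)\,\mathbb A[w\psi(\hat\varepsilon)]+\mathbf P\,\mathbb A[w\hat\varepsilon]\big\}. \tag{2.2}$$
Write $\hat\beta_{\rm LS}$ for (2.2) with $\mathbf P=I$.

Let $\mathcal P_n(\eta)$ be the class of laws satisfying Conditions (C1)–(C3) and (C5).

**Theorem 1.** *Suppose that* (C4) *holds, $f_0$ is even, $\sigma_0^2<\infty$ and $p=o(n)$. Let $\epsilon>0$.*

(i) *For every $\eta\in(0,1)$ there are $\gamma$ and $T$ such that*
$$\limsup_n\sup_{\mathcal P_n(\eta)}\mathcal R(\hat\beta_{\rm LS})\le(1+\eta)\sigma_0^2+\epsilon .$$

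(ii) *If $\liminf p/p_n^*>0$, there are $\gamma,T,A$ and $\eta>0$ such that*
$$\limsup_n\sup_{\mathcal P_n(\eta)}\mathcal R(\hat\beta)\le V(\psi)+\epsilon .$$

The ratio $\sigma_0^2/V(\psi)$ is the relative efficiency in [25]. Theorem 1 recovers it in total squared error, uniformly over slightly heteroscedastic laws, for every $d$ and for all $p$ between $p_n^*$ and $o(n)$. The estimator is not given $m$, $\Sigma$ or the density of $z$.

## 3 The threshold is sharp

### 3.1 Lower bounds

The lower bounds hold for each design separately, even if the statistician knows it.

**Theorem 2.** *Fix $\eta\in(0,1)$, an even $f_0$ satisfying* (C4), *and any sequence of laws of $(x,z)$ satisfying* (C1)–(C2). *Allow $\sigma_0^2=\infty$. Take suprema over the parameters permitted by* (C3) *and* (C5).

(i) *If $p/p_n^*\to0$, every sequence of estimators satisfies $\liminf_n\sup\mathcal R\ge\sigma_0^2$.*

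(ii) *If $p=o(n^{1/2-(s+t)/d})$ for some $t>0$, this remains true when, for all $e$ and $\tilde x$, the function $z\mapsto f(e|\tilde x,z)/f_0(e)-1$ is required to lie in the Hölder ball $\mathcal H(t,\eta)$.*

Part (ii) shows that smooth heteroscedasticity is enough when $d$ is large. The least favorable densities differ from $f_0$ only on a bounded interval.

A convex loss can also be used to define the regression function, through the condition that its derivative has conditional mean zero. For all but two kinds of loss, the rate is then lost.

**Theorem 3.** *Let $\psi_0$ be nondecreasing, nonconstant and $f_0$-integrable, with $\int\psi_0f_0=0$. In Theorem 2, drop the evenness of $f_0$ and $f$, and require instead that $\int\psi_0(e)f(e|\tilde x,z)\,de=0$. Suppose that $\psi_0$ is not almost everywhere of the form $a_1+a_2e$ or $a_1+a_2\exp(a_3e)$. Then, in both cases* (i) *and* (ii), *every sequence of estimators satisfies $\sup\mathcal R\to\infty$.*

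This covers quantile regression and Huber's loss, even with Gaussian $f_0$. The two exceptions have estimating equations that hold for every $\nu$, namely $E\{\tilde x(Y-\beta^\top x)\}=0$ and $E[\tilde x\exp\{a_3(Y-\beta^\top x)\}]=0$.

### 3.2 The minimax risk

Put $R_n(\eta)=\inf_{\hat\beta}\sup_{\mathcal P_n(\eta)}\mathcal R(\hat\beta)$.

**Theorem 4.** *Suppose that* (C4) *holds, $f_0$ is even, $\sigma_0^2<\infty$ and $p=o(n)$.*

(i) *If $p/p_n^*\to0$, then for every $\eta\in(0,1)$,*
$$\sigma_0^2\le\liminf_nR_n(\eta)\le\limsup_nR_n(\eta)\le(1+\eta)\sigma_0^2 .$$

(ii) *If $\liminf p/p_n^*>0$, then*
$$\lim_{\eta\downarrow0}\liminf_nR_n(\eta)=\lim_{\eta\downarrow0}\limsup_nR_n(\eta)=1/I_0 .$$

Every sequence $p=o(n)$ has a subsequence of one of these two types, so there is no logarithmic gap. Since $\sigma_0^2I_0>1$ unless $f_0$ is Gaussian, the two limits differ for every non-Gaussian $f_0$.

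**Corollary 1.** *Let $s<d/2$, let $p$ be arbitrary, and take $\eta$, $f_0$ and the design as in Theorem 2. For any unit vectors $v=v_n$ and any estimators $\hat\vartheta$,*
$$\liminf_n\ \sup\ nE(\hat\vartheta-v^\top\beta)^2/(v^\top\Sigma^{-1}v)\ge\sigma_0^2 .$$

For $s<d/2$, the gain in Theorem 4(ii) is therefore a compound effect. Any one coefficient can be made hard, but most of them cannot be made hard at the same time.

## 4 Examples

For $s=2$, the smoothness used in [25], formula (1.3) gives the following values.

| $d$ | $\le4$ | 5 | 8 | 10 | 12 | 20 |
|---|---|---|---|---|---|---|
| $p_n^*$ | $\le1$ | $n^{1/10}$ | $n^{1/4}$ | $n^{1/3}$ | $n^{1/2}$ | $n^{3/4}$ |

When $d\ge12$, the entire range $p=o(n^{1/2})$ lies below the threshold. This does not conflict with results for independent errors, which belong to a smaller model.

For Laplace or $t_3$ reference densities, $\sigma_0^2I_0=2$, so crossing the threshold halves the limiting normalized risk. For the $t_2$ density used in the simulations of [25], Theorem 2 rules out mean squared error of order $p/n$ below the threshold.

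## 5 Discussion

The two exponents in (1.3) correspond to two ways of hiding heteroscedasticity. It can be spread over all directions, so that none is worth protecting. This gives $n^{1/2-\alpha}$. It can also be concentrated in one direction but oscillate too quickly in $z$ for that direction to be learned. This gives $n^{(1-4\alpha)/(1-2\alpha)}$.

Several questions remain open. Our upper bounds need finite variance, so Theorem 3 and the infinite-variance case of Theorem 2 have no matching upper bound here. We do not claim that the growth condition in Theorem 2(ii) is sharp. The estimator uses $s$, the constants in (C1)–(C3), and a score scaled to $f_0$, and we have not studied adaptation to them. A rougher $m$ may also change the threshold.

## Appendix A Regularity conditions

For $s>0$, the ball $\mathcal H(s,L)$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The constants $B\ge3$, $s>0$, $r>d/2$ and $0\le\kappa<r/d-1/2$ are fixed.

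**(C1)** The density $f_z$ of $z$ lies between $1/B$ and $B$. For every unit vector $v$, almost surely $E\{(v^\top\tilde x)^2|z\}\ge1/B$ and $E\{(v^\top\tilde x)^4|z\}\le B$.

**(C2)** For every unit vector $v$, $v^\top m\in\mathcal H(r,Bn^\kappa)$.

**(C3)** $\|\beta\|\le B$ and $\mu\in\mathcal H(s,B)$.

**(C4)** The density $f_0$ is positive on $\mathbb R$, $\log f_0$ is locally Lipschitz, and $I_0=\int(f_0')^2/f_0<\infty$. We write $\sigma_0^2=\int e^2f_0(e)\,de$.

**(C5)** The conditional density $f(e|\tilde x,z)$ of $\varepsilon$ is even in $e$, and $|f(e|\tilde x,z)/f_0(e)-1|\le\eta$.

Condition (C2) holds with $\kappa=1/2$ if $p\le n$ and each coordinate of $m$ lies in $\mathcal H(r,B)$ for some $r>d$.

## Appendix B Proof of Theorem 1

The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2([0,1]^d)$ norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c$ and $C$ do not depend on $\gamma,T,A,\eta,n$. A constant $C_*$ may depend on $\gamma$, $T$ and a lower bound for $p/p_n^*$, but not on $A$, $\eta$ or $n$. Terms $o(\cdot)$ refer to $n\to\infty$ with the tuning fixed, uniformly over laws and unit vectors $v$. Inequalities are asserted for large $n$.

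By (C1), $B^{-1}I\preceq\Sigma(z):=\operatorname{cov}(x|z)\preceq B^{1/2}I$. Hence $\operatorname{tr}\Sigma^{-1}\asymp p$, and for every scalar random variable $W$,
$$\|E(\tilde xW)\|\le C(EW^2)^{1/2}. \tag{B.1}$$
The same inequality holds conditionally on $z$. Its constant does not depend on $p$.

### B.1 Preliminary estimators

**Lemma 1.** *Let $h$ be any dyadic side with $n_h=n_0h^d\ge1$.*

(a) *A given cube is irregular with probability at most $Ce^{-cn_h}$.*

(b) *If $g\in\mathcal H(s',L)$ with $s'\in\{r,s\}$, then $w_h|g-\mathcal S_hg|\le CLh^{s'}$.*

(c) *Suppose that, given the $z_i$, the $W_i$ are independent and centered with variance at most one. Then for every $z$ and every $g\in L^2$,*
$$E\{\mathcal S_hW(z)\}^2\le C/n_h,\qquad E\Big(\int g\,\mathcal S_hW\Big)^2\le C\|g\|^2/n_0 .$$

*Proof.* The count and the entries of the Gram matrix are sums of bounded independent variables, with variance $O(n_h)$. The mean count is at most $Bn_h$ and the mean Gram matrix is at least $n_hI/B$. Bernstein's inequality gives (a).

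On a regular cube $Q$, the fit is $\sum_i\ell_i(z)W_i$. This sum has at most $2Bn_h$ terms, $|\ell_i|\le C/n_h$, and it reproduces polynomials. Taylor's theorem gives (b). Part (c) follows from these bounds and from $(\int g\ell_i)^2\le Ch^dn_h^{-2}\int_Qg^2$. □

Our choice of $h_1$ gives $n^\kappa h_1^r=o(n^{-1/2})$, and $n_0h_1^d$ grows as a power of $n$. Lemma 1 therefore yields
$$\sup_zE[v^\top\{m-\hat m\}(z)]^2=o(1),\qquad E\Big\{\int g\,v^\top(m-\hat m)\Big\}^2\le C\|g\|^2/n_0 .$$
Irregular cubes contribute negligibly here, by (a) and the bound $|v^\top m|\le Bn^\kappa$.

Consequently, for a fixed function $\phi$,
$$\mathbb A[\phi]=\frac1{|\mathcal D|}\sum_{i\in\mathcal D}\tilde x_i\phi_i+R[\phi],\qquad E(v^\top R[\phi])^2\le\frac{CE\{E(\phi|z)\}^2+o(1)E\phi^2}{n_0}. \tag{B.2}$$
The first term in this bound comes from the mean of $R[\phi]$ given $\hat m$, and the second from its variance.

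**Lemma 2.** *There is $c_0>0$, depending only on $B,d,k$, such that $b=\beta-\tilde\beta$ and $\hat\Omega$ satisfy*
$$\|b\|\le2B,\qquad E\|b\|^3\le C(p/n_0)^{3/2},\qquad E\|(\hat\Omega-\Sigma^{-1})v\|^2=o(1).$$

*Proof.* Write $\mathbf X=\tilde{\mathbf X}+\mathbf m$. By (C2), $\|\mathbf M\mathbf m\|\le Cn_0^{1/2}n^\kappa h_1^r=o(1)$.

We first use the small-ball argument of [13], conditionally on the $z_i$. Let $k_0$ be the dimension of the polynomial space on one cube. Divide the points of each cube into groups of size $k_0+1$, discarding remainders. There are $L\ge cn_0$ groups. On group $l$, choose a unit vector $a_l$ orthogonal to the polynomials, and put $\xi_l=\mathbf X^\top a_l$.

The $a_l$ are orthonormal and lie in the range of $\mathbf M$. Thus $n_0\hat\Sigma\succeq\sum_l\xi_l\xi_l^\top$. The $\xi_l$ are independent, with $E(v^\top\xi_l)^2\ge1/B$ and $E(v^\top\xi_l)^4\le C$. The Paley–Zygmund inequality gives $\Pr(|v^\top\xi_l|\ge c)\ge c$.

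The sets $\{\xi:|v^\top\xi|\ge c\}$ form a class of VC dimension $O(p)$. By the VC and bounded-differences inequalities [2], their empirical frequencies are uniformly within $C(p/L)^{1/2}+y$ of their means, with probability at least $1-e^{-2Ly^2}$. Hence $\hat\Sigma\succeq c_0I$ outside an event of probability $e^{-cn_0}$.

When $\hat\Sigma\succeq c_0I$, the error of $\check\beta$ before projection is $\hat\Omega\mathbf X^\top\mathbf M(\boldsymbol\varepsilon+\boldsymbol\nu)/n_0$. Since $\nu=\mu-\beta^\top m$, we have $\|\mathbf M\boldsymbol\nu\|^2\le Cn_0$. Each of
$$\mathbf X^\top\mathbf M\boldsymbol\varepsilon,\qquad \tilde{\mathbf X}^\top\mathbf M\boldsymbol\nu,\qquad \mathbf m^\top\mathbf M\boldsymbol\nu$$
has mean squared norm at most $Cn_0p$. Thus $E\|\check\beta-\beta\|^2\le Cp/n_0$.

Among three estimates, a member of the closest pair has error at most three times the median error; this is a standard device, see [10]. Therefore $\Pr(\|b\|>3y)\le3\{Cp/(n_0y^2)\}^2$, which gives the third moment.

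Finally, given the $z_i$, each coordinate of $\tilde{\mathbf X}^\top\mathbf M\tilde{\mathbf X}v$ has variance at most $C\|\mathbf M\|_F^2\le Cn_0$. The mean of this vector is $\sum_iM_{ii}\Sigma(z_i)v$, and $\sum_i(1-M_{ii})\le k_0h_1^{-d}=o(n_0)$. The terms of $\hat\Sigma v$ that involve $\mathbf m$ are negligible because $\|\mathbf M\mathbf m\|=o(1)$. It follows that $E\|(\hat\Sigma-\Sigma)v\|^2=o(1)$. On the event $\hat\Sigma\succeq c_0I$, use $\hat\Omega-\Sigma^{-1}=\hat\Omega(\Sigma-\hat\Sigma)\Sigma^{-1}$. □

### B.2 The bias of the scores

Let $E'$ denote expectation given the subsamples that produce $\tilde\beta$ and $\hat\nu$. On $\{w=1\}$,
$$\hat\varepsilon=\varepsilon+\varrho,\qquad \varrho=b^\top\tilde x+\Delta(z),\qquad \Delta=\Delta_0+\zeta+\Delta_1,$$
where
$$\Delta_0=-\mathcal S_h\varepsilon,\qquad \zeta=w(\mu-\mathcal S_h\mu),\qquad \Delta_1=-\mathcal S_h(b^\top\tilde x)-w\{\tilde\beta^\top m-\mathcal S_h(\tilde\beta^\top m)\}.$$
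Lemma 1 gives
$$|\zeta|\le Ch^s,\qquad E(\|\Delta_0\|^2\,|\,b)\le C/T,\qquad E(\|\Delta_1\|^2\,|\,b)\le C\|b\|^2+o(1/n).$$

Put $\omega^2=\|b\|^2+\|\Delta\|^2$ and $\bar\eta=\eta+\|b\|$. Since $E\|b\|^4\le2BE\|b\|^3=o(p/n_0)$,
$$E\omega^2\le C/T+o(1),\qquad E(\|b\|^2\omega^2)\le\{C/T+o(1)\}p/n_0 . \tag{B.3}$$
Define
$$s_1=E'(w\tilde x\hat\varepsilon),\qquad s_\psi=E'\{w\tilde x\psi(\hat\varepsilon)\},\qquad u(z)=f_z(z)w(z)E'\{\tilde x\psi'(\hat\varepsilon)|z\}.$$

When $\liminf p/p_n^*>0$, we have $p\ge cn^{1/2-\alpha}$ and $p\ge cn^{1-4\alpha}$, with $c$ depending on the lower bound for $p/p_n^*$. The second inequality is trivial for $\alpha\ge1/4$. For $\alpha<1/4$ it follows from $(1-4\alpha)/(1-2\alpha)\ge1-4\alpha$. Therefore
$$h^{2s}\le C_*\min\{p^2/n,\ (p/n)^{1/2}\}. \tag{B.4}$$

**Lemma 3.** *We have $E\|s_1-\Sigma b\|^2\le Cp/(Tn_0)$ and $\sup_z\|u(z)\|\le C\bar\eta$. If $\liminf p/p_n^*>0$, then*
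$$E\Big\|s_\psi-\Sigma b-\int u\zeta\Big\|^2\le\Big\{\frac C{\gamma T}+C_*\eta^2+o(1)\Big\}\frac pn .$$

*Proof.* Since $E(\tilde x|z)=0$, we have $s_1=E'(w\tilde x\tilde x^\top)b$. The first claim follows from Lemma 1(a) and the independence of $w$ and $b$.

Put
$$G(y)=\int\psi(e+y)f_0(e)\,de,\qquad H(y)=\int\psi(e+y)\{f(e|\tilde x,z)-f_0(e)\}\,de,$$
suppressing the dependence of $H$ on $(\tilde x,z)$. Both functions are odd in $y$. Also $G'(0)=1$, $|G''|\le C$, and $|H|+|H'|+|H''|\le C\eta$. We have $s_\psi=E'[w\tilde x\{G(\varrho)+H(\varrho)\}]$.

For the first part, $E'\{w\tilde xG(\Delta)\}=0$ and
$$|G(\varrho)-G(\Delta)-b^\top\tilde x|\le C|b^\top\tilde x|(|b^\top\tilde x|+|\Delta|).$$
By (B.1), $\|E'\{w\tilde xG(\varrho)\}-s_1\|\le C\|b\|\omega$.

For the second part, Taylor's theorem gives
$$|H(\varrho)-H(\Delta_0)-H'(\varrho)\zeta|\le C\eta(|b^\top\tilde x+\Delta_1|+h^{2s}). \tag{B.5}$$
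The vector $\Xi=E'\{w\tilde xH(\Delta_0)\}$ is a sum of contributions from the $h^{-d}$ cubes, each of norm at most $C\eta h^d$. Condition on the covariates of the subsample in Step 2. These contributions are then independent, and each is an odd function of symmetric errors. Hence $E\|\Xi\|^2\le C\eta^2h^d\le C_*\eta^2/n$.

Lastly, for $w(z)=1$,
$$E'\{\tilde x\psi'(\hat\varepsilon)|z\}=E'\{\tilde xH'(\varrho)|z\}+E'[\tilde x\{G'(\varrho)-G'(\Delta)\}|z].$$
By (B.1), the two terms have norms at most $C\eta$ and $C\|b\|$. This bounds $u$. It also shows that $E'\{w\tilde xH'(\varrho)\zeta\}$ differs from $\int u\zeta$ by at most $C\|b\|h^s$. Apply (B.1) to the remainder in (B.5), and collect the terms using (B.3) and (B.4). □

### B.3 The unprotected bias is small

**Lemma 4.** *Suppose that $\liminf p/p_n^*>0$. There is a function $\epsilon(A)\to0$ as $A\to\infty$ such that, for all large $A$,*
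$$E\Big\|(I-\mathbf P)\int u\zeta\Big\|^2\le C_*\{A\eta^2+\eta+\epsilon(A)+o(1)\}\,p/n .$$

*Proof.* If $J<j_0$, then $\|\int u\zeta\|^2\le C\bar\eta^2h^{2s}\le CA\bar\eta^2p/n$, which suffices. This case always occurs when $\alpha\ge1/2$ and $A$ is large. Assume from now on that $J\ge j_0$ and $\alpha<1/2$.

*Reduction to a matrix.* The function $\zeta$ equals $w\mu$ minus a piecewise polynomial of side $h$. Therefore $\|\zeta-\Pi_j\zeta\|\le C2^{-js}$ for $j\ge j_0$. In particular,
$$\Big\|\int u(\zeta-\Pi_J\zeta)\Big\|^2\le CA\bar\eta^2p/n. \tag{B.6}$$

Let $\mathbf U$ have columns $\int u\phi_l$, and put $\mathbf C=\mathbf U\Lambda\mathbf U^\top$. Bessel's inequality gives $\|\mathbf U\|_F\le C\bar\eta$. Since $\|\Lambda\|\le h^{2s}$, it follows that $\operatorname{tr}\mathbf C\le Ch^{2s}\bar\eta^2$.

The level-$j$ component of $\zeta$ has norm at most $C2^{-js}$, and $\sum_{j=j_0}^J2^{-2js}/\lambda_j\le C$. Hence $\int u\,\Pi_J\zeta=\mathbf U\Lambda^{1/2}y_0$ with $\|y_0\|\le C$. By the polar decomposition,
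$$\int u\,\Pi_J\zeta=\mathbf C^{1/2}y,\qquad\|y\|\le C. \tag{B.7}$$

*The error of $\hat{\mathbf C}$.* Put $\mathbf N_i=\hat{\mathbf U}_i-\mathbf U$. Under $E'$, the matrices $\mathbf N_1$ and $\mathbf N_2$ are independent. By (B.2) and the boundedness of $\psi'$, every fixed coefficient vector $a$ satisfies
$$E'(v^\top\mathbf N_ia)^2\le C\|a\|^2/n_0 .$$
Apply this to each term of
$$\mathbf E:=\hat{\mathbf C}-\mathbf C=\mathbf N_1\Lambda\mathbf U^\top+\mathbf U\Lambda\mathbf N_2^\top+\mathbf N_1\Lambda\mathbf N_2^\top,$$
conditioning on $\mathbf N_2$ for the last one. We obtain
$$E'\|\mathbf Ev\|^2\le C\Big(\frac{ph^{4s}\bar\eta^2}{n_0}+\frac{p\operatorname{tr}\Lambda^2}{n_0^2}\Big)\le C_*\tau^2, \tag{B.8}$$
where
$$\tau=\frac{h^{2s}\bar\eta^2}{p}+h^{2s}\bar\eta\Big(\frac pn\Big)^{1/2}+\frac{(p\operatorname{tr}\Lambda^2)^{1/2}}{n}.$$
Summing over a basis gives $E'\|\mathbf E\|_F^2\le C_*p\tau^2$.

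Write $\mathsf s_i$ for the $i$th singular value. Weyl's inequality [12] states that $\mathsf s_{i+j-1}(\mathbf C+\mathbf E)\le\mathsf s_i(\mathbf C)+\mathsf s_j(\mathbf E)$. Choose $i+j=q+2$ with $i,j\ge(q+1)/2$. Then
$$\|(I-\mathbf P)\hat{\mathbf C}\|=\mathsf s_{q+1}(\hat{\mathbf C})\le\frac{2\operatorname{tr}\mathbf C}{q+1}+\Big(\frac2{q+1}\Big)^{1/2}\|\mathbf E\|_F .$$
Since $q+1\ge\gamma p$,
$$E'\|(I-\mathbf P)\hat{\mathbf C}\|^2\le C_*\tau^2. \tag{B.9}$$

*The remaining bias.* Split (B.7) according to whether the eigenvalues of $\mathbf C$ exceed $\tau$. This gives
$$\mathbf C^{1/2}y=y_1+\mathbf Cy_2,\qquad \|y_1\|^2\le C\tau,\qquad \|y_2\|^2\le C/\tau .$$
The vector $y_2$ is fixed under $E'$, and
$$(I-\mathbf P)\mathbf Cy_2=(I-\mathbf P)\hat{\mathbf C}y_2-(I-\mathbf P)\mathbf Ey_2 .$$
Thus (B.8) and (B.9) give
$$E'\|(I-\mathbf P)\mathbf C^{1/2}y\|^2\le C_*\tau. \tag{B.10}$$

*The size of $\tau$.* By (B.4), the first two terms of $\tau$ have expectation at most $C_*\{\eta+o(1)\}p/n$. For the third, (2.1) gives
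$$\operatorname{tr}\Lambda^2\le C\sum_{j=j_0}^J2^{j(d-4s)+2\iota(J-j)} .$$
If $\alpha<1/4$, then $p\gtrsim n^{(1-4\alpha)/(1-2\alpha)}$, and this is at most
$$C2^{J(d-4s)}\le C\{n/(Ap)\}^{(1-4\alpha)/(2\alpha)}\le C_*A^{-(1-4\alpha)/(2\alpha)}p .$$
If $1/4\le\alpha<1/2$, it is at most $C2^{2\iota J}\le Cn^{\iota/s}=o(p)$. Combining these bounds with (B.6) and (B.10) proves the lemma. □

### B.4 Completion of the proof

By (B.2), the two scores in Step 4 can be written as
$$\mathbb A[w\psi(\hat\varepsilon)]=s_\psi+Z_\psi+R_\psi,\qquad \mathbb A[w\hat\varepsilon]=s_1+Z_1+R_1 .$$
Here $Z_\psi$ and $Z_1$ are the averages of $w\tilde x\psi(\hat\varepsilon)$ and $w\tilde x\hat\varepsilon$ over the main sample, centered under $E'$.

Given $(x,z)$, both $w\psi(\hat\varepsilon)$ and $w\hat\varepsilon$ have mean at most $C|\varrho|$ in absolute value. Hence (B.2) and (B.3) give
$$E\|R_\psi\|^2+E\|R_1\|^2\le\{C/(\gamma T)+o(1)\}p/n .$$
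Using $\psi(\hat\varepsilon)^2\le\psi(\varepsilon)^2+C|\varrho|$ on $\{w=1\}$, together with (C1) and (C5), we get
$$NE\|\Sigma^{-1}Z_\psi\|^2\le(1+\eta)V(\psi)\operatorname{tr}\Sigma^{-1}+CpE\omega, \tag{B.11}$$
$$NE\|\Sigma^{-1}Z_1\|^2\le(1+\eta)\sigma_0^2\operatorname{tr}\Sigma^{-1}+CpE\omega^2. \tag{B.12}$$

For (ii), the projection $\mathbf P$ has rank at most $\gamma p$ and is independent of the main sample. Summing over a basis of its range gives $E\|\mathbf P(Z_1-Z_\psi)\|^2\le C\gamma p/n$. By Lemmas 3 and 4, the vector in braces in (2.2) is therefore $\hat S=\Sigma b+Z_\psi+\rho$, where
$$E\|\rho\|^2\le\Big[C\gamma+\frac C{\gamma T}+C_*\{A\eta^2+\eta+\epsilon(A)\}+o(1)\Big]\frac pn .$$
Thus
$$\hat\beta-\beta=\Sigma^{-1}(Z_\psi+\rho)+(\hat\Omega-\Sigma^{-1})\hat S .$$
The last term has mean square $o(p/n)$, by Lemma 2 and the independence of $\hat\Omega$ and $\hat S$. Choose $\gamma$ small, then $T$ large, then $A$ large, and then $\eta$ small. Now (B.11) proves (ii).

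For (i), $\hat S=\Sigma b+Z_1+(s_1-\Sigma b+R_1)$. The same argument applies with (B.12) and the first claim of Lemma 3, neither of which needs a lower bound on $p$. □

## Appendix C Proofs of Theorems 2 and 3

Let $\mathcal T$ be a linear space of smooth, compactly supported functions with integral zero. Define
$$I(\mathcal T)=\inf_{G_0,G_1\in\mathcal T}\int\frac{(f_0'+G_1'-G_0)^2}{f_0}.$$

**Lemma 5.** *Assume* (C1), (C2) *and* (C4). *Take the supremum over* (C3) *and over error densities with $f(\cdot|\tilde x,z)-f_0\in\mathcal T$ and $|f/f_0-1|\le\eta$. If $p/p_n^*\to0$, every sequence of estimators satisfies*
$$\liminf_n\sup\mathcal R\ge1/I(\mathcal T).$$
*The same holds under the growth condition and smoothness restriction of Theorem* 2(ii).

*Proof.* We use random signs on small cubes, as in [18, 22], and the van Trees inequality [7]. That inequality concerns a scalar parameter $\theta$ and densities that are absolutely continuous in $\theta$, with centered score and information $\mathcal I(\theta)$. If the prior density is absolutely continuous, vanishes at its endpoints and has information $\mathcal I_{\rm pr}$, then the Bayes risk is at least $\{E\mathcal I(\theta)+\mathcal I_{\rm pr}\}^{-1}$.

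The design is known, so we write $x$ for $\tilde x$ and rotate it to make $\Sigma$ diagonal. We may assume $\eta\le1/2$. Fix $G_0,G_1\in\mathcal T$ and put $I_1=\int(f_0'+G_1'-G_0)^2/f_0$. By (C4), the functions $g_i=G_i/f_0$ are bounded and Lipschitz.

*Step 1: the priors.* Let $\beta=\theta$ have independent coordinates with the squared-cosine density on $[-M/\sqrt n,M/\sqrt n]$. Each coordinate has prior information $\pi^2n/M^2$, and $\|\theta\|\le M(p/n)^{1/2}\to0$.

Partition $[0,1]^d$ into cubes $Q$ of side $h$, with $1/h$ an integer. Fix a smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$, and let $\varphi_Q$ be its rescaling to $Q$. Write $\chi_c(y)=c\tanh(y/c)$. For $z\in Q$, take
$$\mu(z)=\delta\xi_Q\varphi_Q(z),\qquad f(\cdot|x,z)=f_0+a_0G_0+a_QG_1,\qquad a_0=\chi_c(\theta^\top x).$$
Here $\xi_Q=\pm1$, and $\delta$ is a small enough multiple of $h^s$ that (C3) holds. Given $\theta$, the random variables attached to different cubes are independent. We use two choices of $a_Q$.

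*Prior I.* Suppose that $p=o(n^{1/2-(s+t)/d})$ with $t\ge0$. Choose $h$ so that
$$nh^d\to0,\qquad p/(n^{1/2}h^{s+t})\to0 .$$
Put $\delta'=c'h^t$. Draw $(j_Q,\xi_Q,\xi_Q')\in\{1,\dots,p\}\times\{\pm1\}^2$ with probabilities
$$\Pr(j,\xi,\xi')=\frac1{4p}\Big(1+\frac{\xi\xi'p\theta_j}{\delta\delta'}\Big),$$
which are positive for large $n$. Set $a_Q=\delta'\xi_Q'\varphi_Q(z)\chi_M(x_{j_Q})$.

*Prior II.* Suppose that $\alpha<1/4$ and $p=o(n^{(1-4\alpha)/(1-2\alpha)})$. Then we can choose $(p/n)^{1/(2s)}\ll h\ll n^{-1/(d-2s)}$, which means
$$p/(n\delta^2)\to0,\qquad nh^d/\delta^2\to0 .$$
Let $\xi_Q$ be uniform, and set $a_Q=\xi_Q\varphi_Q(z)\chi_c(\theta^\top x/\delta)$.

These priors cover all cases of the lemma. Choose $c$ small in terms of $\eta,g_0,g_1$, and $c'$ small in terms of these and $\varphi,M$. Then $|f/f_0-1|\le\eta$, and under Prior I the restriction of Theorem 2(ii) holds when $t>0$.

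Let $\mathcal I_j(\theta)$ be the information about $\theta_j$ after the variables attached to the cubes are integrated out. Given the design, the cubes are independent, so their informations add. All bounds below are uniform in $j$ and $\theta$.

*Step 2: cubes with one observation.* Under both priors $\xi_Q$ is uniform and $E(a_Q|\xi_Q)=\xi_Qa_1$, where
$$a_1=\varphi_Q\delta^{-1}\sum_j\theta_j\chi_M(x_j)\quad\text{(I)},\qquad a_1=\varphi_Q\chi_c(\theta^\top x/\delta)\quad\text{(II)}.$$
In both cases $a_0$ and $a_1$ tend to zero in probability.

The response has density $\bar f(y-\theta^\top x)$, where
$$\bar f(e)=\tfrac12\sum_{\xi=\pm1}(f_0+a_0G_0+\xi a_1G_1)(e-\xi\delta\varphi_Q).$$
Its derivative in $\theta_j$ is $x_j(-\bar f'+v_0\bar G_0+v_1\bar G_1)$. Here
$$\bar G_0(e)=\tfrac12\sum_\xi G_0(e-\xi\delta\varphi_Q),\qquad \bar G_1(e)=\frac1{2\delta}\sum_\xi\xi G_1(e-\xi\delta\varphi_Q),$$
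and $v_0=\chi_c'(\theta^\top x)$. The factor $v_1$ is $\varphi_Q\chi_M(x_j)/x_j$ under Prior I and $\varphi_Q\chi_c'(\theta^\top x/\delta)$ under Prior II. Both $v_0$ and $v_1$ lie in $[0,1]$. The information in this cube is $x_j^2\Psi$, where
$$\Psi=\int(-\bar f'+v_0\bar G_0+v_1\bar G_1)^2/\bar f .$$

By convexity, $\int(\bar f')^2/\bar f$ is at most the average information of the two densities $f_0+a_0G_0\pm a_1G_1$. This average is bounded, and it tends to $I_0$ as $a_0,a_1\to0$. The other terms in the expanded square are supported in a fixed compact interval, on which $\bar f$ is bounded below. Hence $\Psi\le C$, with $C$ depending only on $f_0,G_0,G_1$.

Now let $\varphi_Q(z)=1$ and $\delta,a_0,a_1\to0$. On that interval, $\bar f\to f_0$, $\bar G_0\to G_0$ and $\bar G_1\to-G_1'$ uniformly, and $\bar f'\to f_0'$ in $L^2$. So for every $\epsilon>0$ there is $\epsilon'>0$ such that $\Psi\le I_1+\epsilon$ whenever
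$$\varphi_Q(z)=1,\qquad \max(\delta,|a_0|,|a_1|,1-v_0,1-v_1)\le\epsilon' .$$

This event fails with probability at most
$$B\operatorname{Leb}(\varphi\ne1)+C/(\epsilon'M^2)+o(1),$$
where we used $1-\chi_M(y)/y\le y^2/(3M^2)$. Choose $\varphi$ equal to one on most of the unit cube, and take $M$ large. Since $Ex_j^4\le B$, the Cauchy–Schwarz inequality shows that cubes with one observation contribute at most $n\Sigma_{jj}(I_1+2\epsilon)$ for large $n$.

*Step 3: cubes with several observations.* By (C1),
$$E\sum_ix_{ij}^2\,\mathbf 1\{z_i\text{ is not alone in its cube}\}\le Cn^2h^d. \tag{C.1}$$

Under Prior II the law of $\xi_Q$ does not depend on $\theta$, so revealing $\xi_Q$ can only increase the information. With $\xi_Q$ revealed, each observation has information at most $Cx_j^2/\delta^2$. By (C.1), the total is $O(n^2h^d/\delta^2)=o(n)$.

Under Prior I, consider a cube with $l\ge2$ observations. Let $L_{j\xi\xi'}$ be the density of their responses given $(j_Q,\xi_Q,\xi_Q')=(j,\xi,\xi')$, and let $\bar L$ be the mixture. Then
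$$\partial_{\theta_j}\bar L=\sum_{j',\xi,\xi'}\Pr(j',\xi,\xi')\,\partial_{\theta_j}L_{j'\xi\xi'}+\frac1{4\delta\delta'}\sum_{\xi,\xi'}\xi\xi'L_{j\xi\xi'}. \tag{C.2}$$
By the Cauchy–Schwarz inequality, the square of the first term divided by $\bar L$ has integral at most $C\sum_ix_{ij}^2$, the sum being over the cube. By (C.1), the total is $o(n)$.

For the second term, put $e_i=y_i-\theta^\top x_i$, $\varphi_i=\varphi_Q(z_i)$ and $F_\xi=\prod_if_0(e_i-\xi\delta\varphi_i)$. Then $\bar L\ge2^{-l-1}(F_++F_-)$. Moreover $\sum_{\xi'}\xi'L_{j\xi\xi'}=F_\xi\Gamma(\xi\delta)$, where
$$\Gamma(y)=\sum_{\xi'}\xi'\prod_{i=1}^l\big\{1+a_{0i}g_0+\xi'\delta'\varphi_i\chi_M(x_{ij})g_1\big\}(e_i-y\varphi_i).$$
Telescoping the two products shows that $\Gamma$ and its Lipschitz constant are at most $C^lM\delta'$. Consequently,
$$\Big|\sum_{\xi,\xi'}\xi\xi'L_{j\xi\xi'}\Big|\le C^lM\delta'(|F_+-F_-|+\delta F_-).$$
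Subadditivity of the squared Hellinger distance gives
$$\int\frac{(F_+-F_-)^2}{F_++F_-}\le2\int(F_+^{1/2}-F_-^{1/2})^2\le2l\delta^2I_0 .$$
The square of the second term of (C.2), divided by $\bar L$, therefore has integral at most $M^2C^l$.

A cube contains exactly $l$ observations with probability at most $(Bnh^d)^l/l!$. The total contribution is thus at most
$$M^2h^{-d}\sum_{l\ge2}\frac{(CBnh^d)^l}{l!}=O(n^2h^d)=o(n).$$

*Step 4: conclusion.* For large $n$, we have $\mathcal I_j(\theta)\le n\Sigma_{jj}(I_1+3\epsilon)$. Apply the van Trees inequality to $\theta_j$ given the other coordinates, and sum over $j$. Since $\Sigma_{jj}\ge1/B$,
$$\sup\mathcal R\ge(I_1+3\epsilon+B\pi^2/M^2)^{-1}.$$
Let $M\to\infty$ and $\epsilon\to0$, and take the infimum over $G_0$ and $G_1$. □

It remains to compute $I(\mathcal T)$. It is the squared norm in $L^2(f_0)$ of the projection of $-f_0'/f_0$ onto
$$\mathcal W=\Big\{\phi\in L^2(f_0):\ \int\phi G=\int\phi G'=0\text{ for all }G\in\mathcal T\Big\},$$
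because $\mathcal W$ is the orthogonal complement of the functions $(G_1'-G_0)/f_0$.

**Proof of Theorem 2.** Let $\mathcal T$ consist of all even test functions with integral zero. For $\phi\in\mathcal W$, the first constraint says that the even part of $\phi$ is constant. The second says that the distributional derivative of its odd part is constant. Hence $\mathcal W=\operatorname{span}\{1,e\}\cap L^2(f_0)$.

The score is orthogonal to constants. If $\sigma_0^2<\infty$, then $\int e(-f_0')=1$, so $I(\mathcal T)=1/\sigma_0^2$. If $\sigma_0^2=\infty$, then $I(\mathcal T)=0$. Apply Lemma 5. □

**Proof of Theorem 3.** Let $\mathcal T$ consist of all test functions with $\int G=\int\psi_0G=0$. For $\phi\in\mathcal W$, the two constraints give
$$\phi=c_1+c_2\psi_0,\qquad \phi'=c_3+c_4\psi_0$$
in the sense of distributions. If $c_2\ne0$, then $\psi_0$ solves a first-order linear equation with constant coefficients, so it has one of the two excluded forms. Thus $\mathcal W$ contains only constants, and $I(\mathcal T)=0$. Apply Lemma 5. □

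## Appendix D Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Part (i) combines Theorems 1(i) and 2(i).

For the upper bound in (ii), smooth, compactly supported odd functions are dense among the odd elements of $L^2(f_0)$. Since $\int\psi'f_0=-\int\psi f_0'$, a rescaled approximation to $-f_0'/f_0$ makes $V(\psi)$ arbitrarily close to $1/I_0$. Apply Theorem 1(ii), noting that $R_n(\eta)$ is nondecreasing in $\eta$.

For the lower bound in (ii), fix a design with diagonal $\Sigma$, and take $\mu=0$ and $f=f_0$. Give $\beta$ the prior from Step 1 of Lemma 5, which respects (C3) because $p=o(n)$. The information about $\beta_j$ is $n\Sigma_{jj}I_0$. The van Trees inequality gives $R_n(\eta)\ge(I_0+B\pi^2/M^2)^{-1}$ for large $n$. Let $M\to\infty$. □

**Proof of Corollary 1.** Put $v_1=\Sigma^{-1}v/\|\Sigma^{-1}v\|$ and restrict to $\beta=\theta v_1$. Run the proof of Theorem 2(i) with the single covariate $v_1^\top\tilde x$. Its growth condition holds because $s<d/2$. The other covariates do not affect the information calculation, which is conditional on the design. Since $v^\top\beta=\theta\,v^\top v_1$, the resulting lower bound is asymptotically
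$$\frac{\sigma_0^2(v^\top v_1)^2}{n\,v_1^\top\Sigma v_1}=\frac{\sigma_0^2\,v^\top\Sigma^{-1}v}{n}.\qquad\square$$
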